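# The Direction of Bias in Causal Diagrams: A Complete Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are unmeasured, there is often no adjustment that removes all bias, and investigators argue instead about its direction. We determine exactly when the signs of the edges of a linear causal model decide whether an adjusted estimate is too high or too low. The criterion holds for every acyclic diagram and any combination of confounding and selection bias. It covers direct effects under arbitrary adjustment, and total effects whenever no mediator or proxy of a mediator is adjusted for. It rests on a path rule for partial covariances in which open paths are replaced by paths of a bipartite graph that satisfy a matching condition. We then show that (1) the direction of bias, together with all edges that carry upward or downward bias, can be found in randomized cubic time; and (2) deciding whether some set of measured covariates yields an upper bound on the effect is NP-hard.

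## 1 Introduction and Motivation

A biased estimate can still settle a scientific question if we know on which side of the truth it lies. Suppose we study the effect of low education (LE) on diabetes (D). Textor and Liśkiewicz [16] illustrate covariate adjustment with a diagram for this study that also contains family income (FI), the mother's diabetes (MD) and her genetic risk (MR). Figure 1 adds a plausible sign to each arrow.

$$\mathrm{LE}\xleftarrow{-}\mathrm{FI}\xrightarrow{-}\mathrm{MD}\xleftarrow{+}\mathrm{MR}\xrightarrow{+}\mathrm{D},\qquad \mathrm{MD}\xrightarrow{+}\mathrm{D},\qquad \mathrm{LE}\xrightarrow{?}\mathrm{D}$$

Figure 1: A signed diagram. In every linear model with these signs, the crude estimate is at least the effect of LE on D, and the estimate adjusted for MD is at most this effect.

If FI and MR were not recorded, no valid adjustment exists, and adjustment criteria have nothing more to say. The signs, however, do. Without adjustment, bias travels along LE ← FI → MD → D, whose signs multiply to $+$. After adjustment for MD it travels along LE ← FI → MD ← MR → D, where the collider reverses the sign. The two invalid estimates therefore enclose the causal effect.

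This suggests a rule: multiply the signs along each open biasing path, reverse the result once per collider, and check whether all paths agree. Figure 2 shows that the rule fails in both directions. It can announce the wrong sign even if there is only one biasing path, and it can give up when the sign is certain. This paper gives the correct rule.

$$\text{(a)}\qquad x\leftarrow u\to c\to y,\qquad c\leftarrow h\xrightarrow{-}\boxed{z}\leftarrow c,\qquad x\to y$$

$$\text{(b)}\qquad x\leftarrow u\to c\to m\to y,\qquad c\leftarrow h\to m\to\boxed{z},\qquad x\to y$$

Figure 2: Two diagrams adjusted for $z$; unlabeled edges are positive. In (a) the only biasing path is positive. Yet the bias is $-1/13$ if the coefficient of $h\to c$ is $3$, that of $h\to z$ is $-1$, and all other coefficients and all error variances are $1$. In (b) the two open biasing paths have opposite signs, yet the bias is never negative.

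## 2 Contributions

Whether an adjustment leaves *any* bias is settled by the complete criterion of Shpitser et al. [15] and by efficient algorithms [16, 17]. Textor and Liśkiewicz [16] went on to ask through which part of a diagram the remaining bias flows, and answered with the union of the open biasing paths. Figure 2 shows that, where the direction of bias is concerned, this subdiagram can be too small or too large.

Results on the direction have so far been partial. The signed diagrams of VanderWeele, Hernán and Robins [18, 19] and sign propagation in qualitative networks [6] give sufficient conditions, under qualitative assumptions that do not require linearity. Exact analyses exist for particular small diagrams [10, 11]. In linear models, Wright's rule [22] handles the unadjusted case. Peña [12] extended it to partial covariances in singly connected diagrams and left general diagrams for future work. Draisma et al. [5] expand the relevant determinants for all diagrams, but their monomials can have mixed signs even when the sum cannot change sign, because squares appear multiplied out. In matrix theory, Shader [14] studied when a sign pattern determines the signs of an entire least squares solution, whereas we need a single entry. To our knowledge, neither a complete criterion nor a polynomial-time test was known.

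Section 3 fixes notation, Section 4 contains the criteria, and Section 5 treats their complexity. We solve three problems.

*(1) Characterizing the direction of bias.* We write every partial covariance in every acyclic diagram as a nonnegatively weighted sum over *live routes* (Theorem 4.3). From this we derive a necessary and sufficient condition for an adjusted estimate to bound the causal effect (Theorem 4.7).

*(2) Testing the criterion.* There may be exponentially many routes, and liveness is a global property of each one. Nevertheless, $O(n^3)$ operations in a small finite field suffice to find, with high probability, all edges that carry bias of either sign (Theorem 5.2).

*(3) Finding a bounding covariate set.* A valid adjustment can be found in linear time if one exists [17]. In contrast, it is NP-hard to decide whether some covariate set gives an upper bound (Theorem 5.6).

Several of our tools are known. The expansion of a cofactor along paths is classical [9], and Jones and West [8] applied it to undirected Gaussian models. Cancelling cycles against their reversals in characteristic two is due to work on cycle problems [2, 21]. Sums over odd permutations come from the study of even directed cycles [3, 4, 20].

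## 3 Preliminaries

**Diagrams.** A *diagram* is a directed acyclic graph $G=(V,E)$ with $n$ vertices. Latent variables are ordinary vertices. We fix an exposure $x$, an outcome $y\neq x$ and a set $Z\subseteq V\setminus\{x,y\}$. The sets $An(\cdot)$ and $De(\cdot)$ of ancestors and descendants include their arguments.

**Signs and models.** In a *signed diagram*, each edge is labeled $+$, $-$ or $?$. Signs multiply as usual, and a product containing $?$ equals $?$. An object is *upward* if its sign is $+$ or $?$, and *downward* if its sign is $-$ or $?$. A *model* is a system of equations
$$v=\sum_{u\to v}\lambda_{uv}\,u+\varepsilon_v\qquad(v\in V)$$
with uncorrelated errors of variances $\omega_v>0$. We require $\lambda_{uv}\ge0$ on positive edges and $\lambda_{uv}\le0$ on negative edges, and put $\lambda_{uv}=0$ for non-edges. By continuity, our criteria are unchanged if all edge coefficients must be nonzero.

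**Effects and bias.** Let $\sigma_{xy\cdot Z}$ denote the partial covariance. The *adjusted estimate* is the population regression coefficient $\beta=\sigma_{xy\cdot Z}/\sigma_{xx\cdot Z}$. Errors need not be Gaussian. If they are, $\beta$ is also the slope within each stratum of $Z$, so $Z$ may include variables on which the sample was selected.

Let $T$ be a set of edges leaving $x$. A *$T$-path* is a directed path from $x$ to $y$ whose first edge is in $T$. The effect $\tau$ is the sum, over all $T$-paths, of the products of their coefficients. It is the *direct effect* if $T=\{x\to y\}$, and the *total effect* if $T$ consists of the first edges of all directed paths from $x$ to $y$. The *bias* is $\beta-\tau$.

**Definition 3.1** (Overadjustment). $Z$ *overadjusts* for $T$ if some directed path begins with an edge of $T$ and ends in $Z$ without passing through $y$.

No set overadjusts for the direct effect. For the total effect, overadjustment means that $Z$ contains a mediator, or a vertex that a mediator influences other than through $y$. Excluding this is weaker than excluding the forbidden vertices of [15], since descendants of the outcome remain allowed.

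**Bipartite graphs.** We use bipartite graphs $H$ with *variable nodes* $U$ and *equation nodes* $F$, and call their edges *links*. Real link weights $a_e$ define an $F\times U$ matrix $A$, and we put
$$\Delta(H)=\det(A^\top A)\ \ge 0,$$
with $\Delta(H)=1$ if $U=\emptyset$. A matching is *covering* if it covers $U$. By the Cauchy–Binet formula, $\Delta(H)$ is the sum of the squared $|U|\times|U|$ minors of $A$. It is thus a nonzero polynomial in the weights exactly if $H$ has a covering matching. For a subgraph $\pi$, the graph $H-\pi$ is obtained by deleting all nodes of $\pi$.

## 4 Criteria for the Signs of Associations and of Bias

We first treat partial covariances, with no condition on $Z$, and then turn to the bias.

### 4.1 A Path Rule for Partial Covariances

A vertex plays two roles: it is a variable, and it has an equation. The rule of Section 1 fails because it does not keep them apart.

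**Definition 4.1** (Equation Graph). The *equation graph* $H(G,Z)$ has a variable node $v$ for each $v\in V\setminus Z$ and an equation node $\hat v$ for each $v\in V$. It has two kinds of links:

- for $v\notin Z$, the link $\{v,\hat v\}$, with sign $+$ and weight $\omega_v^{-1/2}$;
- for each edge $u\to v$ with $u\notin Z$, the link $\{u,\hat v\}$, with the sign opposite to that of the edge and weight $-\lambda_{uv}\,\omega_v^{-1/2}$.

Every choice of nonzero link weights with the prescribed signs comes from a model. Indeed, the first kind of link determines $\omega_v$ for $v\notin Z$, we may take $\omega_v=1$ on $Z$, and the second kind then determines the coefficients.

**Definition 4.2** (Live Route). In a signed, weighted bipartite graph $H$, a *route* is a simple path between two distinct variable nodes, and a *loop* is a simple cycle. A route or loop $\pi$ with $k(\pi)$ equation nodes has the weight
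$$\operatorname{wt}(\pi)=(-1)^{k(\pi)}\prod_{e\in\pi}a_e ,$$
and its sign is $(-1)^{k(\pi)}$ times the product of its link signs. It is *live* if $H-\pi$ has a covering matching.

Routes and loops of an equation graph can be read as walks in $G$. A segment $u,\hat v,v$ is the edge $u\to v$ and contributes $\lambda_{uv}/\omega_v$ to the weight. A segment $u,\hat v,u'$ with $u,u'\ne v$ is the collider $u\to v\leftarrow u'$ and contributes $-\lambda_{uv}\lambda_{u'v}/\omega_v$. Hence the sign is the product of the edge signs, reversed once per collider.

Live routes differ from open paths in two ways. First, a vertex may occur twice, once as a collider and once as a fork. In Figure 2a,
$$x\leftarrow u\to c\leftarrow h\to z\leftarrow c\to y$$
is a negative route. It is live because it contains every variable node. Second, a collider needs more than a descendant in $Z$. In Figure 2b, the open path $x\leftarrow u\to c\leftarrow h\to m\to y$ is not live: it uses $\hat c$ and $\hat m$, the only neighbors of the variable node $c$.

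**Theorem 4.3** (Path Rule). *Let $G$ be a signed diagram and $H=H(G,Z)$. In every model,*
$$\sigma_{xy\cdot Z}=\sum_{\pi}\operatorname{wt}(\pi)\,\frac{\Delta(H-\pi)}{\Delta(H)},$$
*where $\pi$ ranges over the live routes from $x$ to $y$. Moreover, $\sigma_{xy\cdot Z}$ is negative in some model if and only if one of these routes is downward, and positive in some model if and only if one of them is upward.*

The proof uses two lemmata about an arbitrary signed bipartite graph $H$ with distinct variable nodes $x,y$. Let $N(H)$ be the cofactor of the entry $(y,x)$ of $A^\top A$.

**Lemma 4.4.** *$N(H)=\sum_\pi \operatorname{wt}(\pi)\,\Delta(H-\pi)$, summed over the live routes from $x$ to $y$.*

*Proof.* Consider the symmetric matrix
$$B(H)=\begin{pmatrix}0&A^\top\\ A&-I\end{pmatrix}$$
indexed by $U\cup F$. Taking the Schur complement of $-I$ gives $\det B(H)=(-1)^{|F|}\Delta(H)$. Let $C$ arise from $B(H)$ by replacing row $y$ with the unit row $e_x^\top$. The Schur complement of $-I$ in $C$ is $A^\top A$ with row $y$ replaced by $e_x^\top$. Thus $\det C=(-1)^{|F|}N(H)$.

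Now expand $\det C$ over permutations. In a nonzero term, $y$ is mapped to $x$, and the cycle through $y$ returns from $x$ along a route $\pi$. This cycle has odd length $2k(\pi)+1$, so it contributes $\prod_{e\in\pi}a_e$ without a change of sign. The permutations of the other nodes together contribute
$$\det B(H-\pi)=(-1)^{|F|-k(\pi)}\Delta(H-\pi).$$
This vanishes unless $\pi$ is live. Comparing the two expressions for $\det C$ proves the claim. $\square$

**Lemma 4.5.** *If there is a downward live route from $x$ to $y$, then $N(H)<0$ for some nonzero link weights with the prescribed signs. The same holds with "upward" and $N(H)>0$.*

*Proof.* Let $\pi$ be a downward live route and $M$ a covering matching of $H-\pi$. Give the links of $\pi$ and $M$ weights $\pm1$ that respect their signs, choosing unknown signs so that $\operatorname{wt}(\pi)=-1$. Give all other links weight $0$. As $M$ shares no node with $\pi$, no other route from $x$ to $y$ has nonzero weight. Also $\Delta(H-\pi)=1$, so $N(H)=-1$ by Lemma 4.4. By continuity, $N(H)$ stays negative when the zeros are replaced by small weights of the prescribed signs. The upward case is identical. $\square$

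*Proof (of Theorem 4.3).* Let $A_0$ be the matrix of $H(G,\emptyset)$. It maps the vector of variables to the vector of standardized errors, so the covariance matrix is $\Sigma=(A_0^\top A_0)^{-1}$. The matrix $A$ of $H$ consists of the columns of $A_0$ outside $Z$. Hence $A^\top A$ is the corresponding principal submatrix of $\Sigma^{-1}$, and its inverse is the matrix of partial covariances given $Z$. It follows that $\Delta(H)>0$ and $\sigma_{xy\cdot Z}=N(H)/\Delta(H)$.

Lemma 4.4 now gives the formula. If no live route is downward, all its terms are nonnegative. Otherwise Lemma 4.5 provides a model with $\sigma_{xy\cdot Z}<0$. The upward case is symmetric. $\square$

### 4.2 A Complete Criterion for the Direction of Bias

If $Z$ contains descendants of the outcome, the causal effect itself generates bias. We therefore need three kinds of objects. Put
$$H_1=H(G-T,Z),\qquad H_2=H(G,Z\cup\{x\}),$$
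where $G-T$ is $G$ without the edges in $T$. Note that $H_2$ is $H_1$ without the variable node $x$.

**Definition 4.6** (Carrier). The *carriers* of bias are:

- (a) the live routes from $x$ to $y$ in $H_1$, with their signs;
- (b) the pairs $(P,Q)$ of a $T$-path $P$ and a live loop $Q$ of $H_2$ through the link $\{y,\hat y\}$, with the product of their signs;
- (c) if $y\in An(Z)$, the $T$-paths, with their signs reversed.

Type (a) accounts for confounding and collider bias, and is the only type if $Z$ contains no descendant of $y$. Type (c) is the attenuation caused by selection on the outcome. Type (b) describes how this selection interacts with other causes of the outcome.

**Theorem 4.7** (Direction of Bias). *Let $G$ be a signed diagram, and suppose that $Z$ does not overadjust for $T$. The following statements are equivalent:*

1. *$\beta\ge\tau$ in every model.*
2. *$\beta-\tau$ is bounded from below over all models.*
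3. *Every carrier has sign $+$.*

*The same equivalence holds with "$\le$", "from above" and "sign $-$".*

In Figure 1, each of $Z=\emptyset$ and $Z=\{\mathrm{MD}\}$ has a single carrier, namely the path named in Section 1. In Figure 2b the single carrier is $x\leftarrow u\to c\to m\to y$. This verifies the claims made there.

The proof needs two more graphs. Let $H_3$ be $H_2$ without the link $\{y,\hat y\}$. Let $H_4$ arise from $H_2$ by splitting $y$ into two variable nodes: $y'$ keeps the link to $\hat y$, and $y''$ keeps all other links. Routes from $y'$ to $y''$ in $H_4$ correspond to loops of $H_2$ through $\{y,\hat y\}$, and this correspondence preserves weights, signs and liveness. The cofactor $N(H_4)$ refers to the nodes $y',y''$.

**Lemma 4.8.** *Suppose that a $T$-path exists. Then $H_3$ has a covering matching if and only if $y\in An(Z)$. Both conditions hold if there is a carrier of type (b).*

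*Proof.* By acyclicity, $x\notin De(y)$. If $y\in An(Z)$, take a shortest directed path $y=v_0\to\dots\to v_l\in Z$. Match $v_i$ to $\hat v_{i+1}$ for $i<l$, and every other variable node to its own equation.

If $y\notin An(Z)$, all members of $De(y)$ are variable nodes of $H_3$. Their neighbors are among the $\hat v$ with $v\in De(y)\setminus\{y\}$, which are too few for a covering matching.

Finally, let $Q$ be a live loop through $\{y,\hat y\}$. One of the two perfect matchings of $Q$ avoids this link. Together with a covering matching of $H_2-Q$, it forms a covering matching of $H_3$. $\square$

**Lemma 4.9.** *If $Z$ does not overadjust for $T$, then in every model*
$$\Delta(H_2)\,(\beta-\tau)=N(H_1)+\tau\,\bigl(N(H_4)-\Delta(H_3)\bigr).\tag{1}$$

*Proof.* Let $A$ be the matrix of $H_2$ and $K=A^\top A$. Write the column of $x$ in the matrix of $H(G,Z)$ as $a'+a''$, where $a''$ holds the entries that come from $T$. Regression coefficients are obtained from the inverse covariance matrix by the usual block formula, which here reads
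$$\beta=-e_y^\top K^{-1}A^\top(a'+a'').$$
The part $\beta'=-e_y^\top K^{-1}A^\top a'$ is the adjusted estimate in the model on $G-T$. In that model $\sigma_{xy\cdot Z}=N(H_1)/\Delta(H_1)$ and $\sigma_{xx\cdot Z}=\Delta(H_2)/\Delta(H_1)$. Hence $\beta'=N(H_1)/\Delta(H_2)$.

Write column $y$ of $A$ as $p+q$, where $p$ holds the entry in row $\hat y$ and $q_{\hat v}=-\lambda_{yv}\,\omega_v^{-1/2}$. Let $t_v$ be the sum of the coefficient products of the directed paths from $x$ to $v$ that begin in $T$ and do not have $y$ as an inner vertex. Then $t_y=\tau$ and $t_x=0$. Since $Z$ does not overadjust, $t$ also vanishes on $Z$, so we may regard it as a vector on the variable nodes of $H_2$. Sorting paths by their last edge gives
$$t_v=[x\to v\in T]\,\lambda_{xv}+\sum_{u\ne y}\lambda_{uv}t_u\qquad(v\in V).$$
This says that $At=-a''+\tau q$. Substituting for $a''$ yields
$$\beta=\beta'+\tau-\tau\kappa,\qquad\text{where }\kappa=e_y^\top K^{-1}A^\top q .$$

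Let $A_r$ denote $A$ with column $y$ replaced by $r$. By Cramer's rule and linearity of the determinant in row $y$,
$$\kappa\,\Delta(H_2)=\det(A^\top A_q)=\det(A_p^\top A_q)+\det(A_q^\top A_q).$$
The last term is $\Delta(H_3)$. If $y'$ and $y''$ are placed in adjacent columns, then $\det(A_p^\top A_q)$ is the minor of the Gram matrix of $H_4$ that omits row $y''$ and column $y'$. It therefore equals $-N(H_4)$, and (1) follows. $\square$

*Proof (of Theorem 4.7).* Replacing $y$ by a positive multiple preserves all edge signs and multiplies the bias by the same factor. Thus statements 1 and 2 are equivalent.

Assume statement 3. Expand $\tau$ over $T$-paths, and expand $N(H_1)$ and $N(H_4)$ by Lemma 4.4. By Lemma 4.8, $\tau\Delta(H_3)$ vanishes unless $y\in An(Z)$. So every nonzero term on the right of (1) belongs to a carrier and has its sign. Since $\Delta(H_2)>0$, statement 1 follows.

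Conversely, suppose that some carrier is downward. We construct a model with negative bias. If the carrier has type (a), set the coefficients on $T$ to zero and apply Lemma 4.5 to $H_1$.

For the other types we use two scalings.

- Multiplying the coefficients on $T$ by a positive constant multiplies $\tau$ by this constant and changes no weight in $H_1,\dots,H_4$. Hence it suffices to make $\tau\,(N(H_4)-\Delta(H_3))$ negative.
- Multiplying the coefficients of the edges leaving $y$ by $\rho>0$ leaves $\tau$ unchanged and turns this expression into
$$\tau\,\bigl(\rho\,N(H_4)-\rho^2\Delta(H_3)\bigr).\tag{2}$$

Suppose there is a downward carrier of type (c). Then $y\in An(Z)$ and some $T$-path $P$ is upward. Give the edges of $P$ coefficients $\pm1$ with product $1$, and all other edges small nonzero coefficients, so that $\tau>0$. By Lemma 4.8, $\Delta(H_3)$ is a nonzero polynomial in the weights, so it is positive after a small perturbation. Then (2) is negative for large $\rho$.

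In the remaining case there is a downward carrier $(P,Q)$ of type (b), but none of type (c). Lemma 4.8 gives $y\in An(Z)$. Hence all $T$-paths have sign $-$, and $Q$ is upward. Lemma 4.5 applied to $H_4$ gives a model with $N(H_4)>0$, in which we may take all coefficients nonzero. Then $\tau<0$, and (2) is negative for small $\rho$.

The second equivalence follows by replacing $y$ with $-y$, which reverses the bias and the sign of every carrier. $\square$

## 5 Algorithmic Applications

We now consider how to apply Theorem 4.7 to a given covariate set, and whether a suitable set can be found.

### 5.1 Identifying Upward and Downward Bias

**Problem 5.1** (IDENTIFY-SIGNED-BIAS).

**Input** A signed diagram $G$ with $x,y,Z,T$ such that $Z$ does not overadjust for $T$.

**Output** The set $E^{+}$ of edges on upward carriers and the set $E^{-}$ of edges on downward carriers.

Every carrier contains an edge. By Theorem 4.7, the estimate is therefore an upper bound exactly if $E^-=\emptyset$, and a lower bound exactly if $E^+=\emptyset$. The union $E^+\cup E^-$ does not depend on the signs, and it tells the investigator which signs are needed. Signs outside it are irrelevant to the direction, whereas a single unknown sign inside it leaves the direction open. Taking $T=\emptyset$ gives the sign of an arbitrary partial covariance.

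Enumerating routes can take exponential time, and a graph search that propagates signs does not keep track of liveness. We use algebra instead.

**Theorem 5.2** (Identifying signed bias in cubic time). *For every $\delta\in(0,1)$, IDENTIFY-SIGNED-BIAS has a randomized algorithm that uses $O(n^3)$ operations in a field with elements of $O(\log(n/\delta))$ bits. It never reports a wrong edge, and with probability at least $1-\delta$ it reports both sets in full.*

The idea is that each factor $\Delta(H-\pi)$ in Lemma 4.4 is a sum of squares, whose cross terms disappear in characteristic two. Signs disappear as well, but we can restore them as coefficients.

Let $H$ be a signed bipartite graph with $\nu$ nodes, numbered in any order, and let $x,y$ be distinct variable nodes. We work over $\mathrm{GF}(2)$. Let $C$ be the matrix from the proof of Lemma 4.4, with an indeterminate $\alpha_e$ as the weight of each link $e$.

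For a link $e=\{i,j\}$, define $\eta_e=\eta_{ij}=\eta_{ji}$ to be $0$ if $e$ is positive, $1$ if it is negative, and a new indeterminate if its sign is unknown. Put $\eta_{ff}=1$ for $f\in F$, and $\eta_{ij}=0$ in all other cases. For a permutation $\varphi$ of the nodes, let $C^\varphi=\prod_iC_{i\varphi(i)}$ and let $\operatorname{inv}(\varphi)$ be its number of inversions. Define
$$R^-=\sum_\varphi\Bigl(\operatorname{inv}(\varphi)+|F|+\sum_i\eta_{i\varphi(i)}\Bigr)C^\varphi,\qquad R^+=R^-+\det C .$$

**Lemma 5.3.** *A link $e$ lies on a downward live route from $x$ to $y$ if and only if $\partial R^-/\partial\alpha_e$ is a nonzero polynomial. The same holds for upward routes and $R^+$. If any live route from $x$ to $y$ exists, then $\det C\neq0$.*

*Proof.* Consider the permutations with $C^\varphi\ne0$ that have a cycle of length at least three avoiding $y$. Among these cycles, reverse the one containing the smallest node. This is an involution without fixed points. It preserves the parity of $\varphi$. It also preserves $C^\varphi$ and $\sum_i\eta_{i\varphi(i)}$, because $C$ and $\eta$ are symmetric outside row and column $y$. These permutations therefore cancel in pairs, in both $R^-$ and $\det C$.

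Each remaining permutation with $C^\varphi\ne0$ consists of a cycle through $y$ given by a route $\pi$, transpositions given by a matching $M$ of $H-\pi$, and fixed points. Only equation nodes have nonzero diagonal entries, so $M$ is covering. Conversely, every such pair $(\pi,M)$ occurs exactly once. The permutation has parity $|M|$ and has $|F|-k(\pi)-|M|$ fixed points. Each link of $M$ contributes $2\eta_e=0$. Hence
$$R^-=\sum_{(\pi,M)}\Bigl(k(\pi)+\sum_{e\in\pi}\eta_e\Bigr)\prod_{e\in\pi}\alpha_e\prod_{e\in M}\alpha_e^2 ,$$
and $\det C$ is the same sum with all coefficients equal to $1$.

Different pairs have different monomials in $\alpha$. The coefficient in $R^-$ is nonzero exactly if $\pi$ is downward, and the coefficient in $R^+$ exactly if $\pi$ is upward. Finally, $\alpha_e^2$ has derivative zero, so differentiation by $\alpha_e$ keeps precisely the terms with $e\in\pi$. Their monomials remain distinct. $\square$

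The sum $\sum_\varphi\operatorname{inv}(\varphi)C^\varphi$ is the sum over odd permutations. Björklund et al. [3] evaluate it in polynomial time, and Chen et al. [4] in matrix multiplication time. We include a short argument for the cubic bound that we need.

**Lemma 5.4.** *Over a field of characteristic two, $R^-$ and $R^+$ can be evaluated with $O(\nu^3)$ operations at any point where $\det C\ne0$.*

*Proof.* Compute $\det C$ and $W=C^{-1}$ by Gaussian elimination. The sum of $C^\varphi$ over the permutations with $\varphi(i)=k$ is $C_{ik}W_{ki}\det C$. For $i\ne j$ and $k\ne l$, Jacobi's identity for complementary minors shows that the sum over those with $\varphi(i)=k$ and $\varphi(j)=l$ is $C_{ik}C_{jl}(W_{ki}W_{lj}+W_{kj}W_{li})\det C$. Therefore
$$\frac{R^-}{\det C}=|F|+\sum_{i,k}\eta_{ik}C_{ik}W_{ki}+\sum_{i<j}\ \sum_{l<k}C_{ik}C_{jl}\,(W_{ki}W_{lj}+W_{kj}W_{li}).$$
For fixed $i,j$, the inner sum splits into two sums of the form $\sum_{l<k}g_kh_l$. Prefix sums evaluate each in $O(\nu)$ operations. $\square$

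*Proof (of Theorem 5.2).* We use two standard results. By Baur and Strassen [1], a straight-line program of length $s$ for a rational function yields one of length $O(s)$ for all its first partial derivatives, with no new divisors. By Schwartz [13], a nonzero polynomial of degree $d$ vanishes at a uniformly random point over a finite field $\mathbb F$ with probability at most $d/|\mathbb F|$.

Take $\mathbb F$ of characteristic two with at least $12n^3/\delta$ elements. Treat $H_1$ with the nodes $x,y$, and $H_4$ with the nodes $y',y''$. Both have at most $2n$ nodes and $n^2$ links. For each graph, choose a random point. If $\det C$ vanishes there, report no links. Otherwise the computation of Lemma 5.4, with the pivots used at this point, is a straight-line program for $R^\pm$. We obtain all derivatives in $O(n^3)$ operations and report the links whose derivatives are nonzero.

By Lemma 5.3, every reported link is correct. A link is missed only if one of at most $2(2n^2+1)$ nonzero polynomials of degree at most $2n$ vanishes. This has probability at most $\delta$.

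We now know the edges on upward and downward carriers of type (a), and those on upward and downward live loops through $\{y,\hat y\}$. One forward and one backward pass in topological order give, for each edge, the signs of the $T$-paths through it. This settles type (c). It also settles type (b), because $(P,Q)$ is upward exactly if $P$ and $Q$ are both upward or both downward, and downward exactly if one is upward and the other downward. $\square$

### 5.2 Finding Covariate Sets That Bound the Effect

In Figure 1 we found bounds by trying both available covariate sets. In general, one would like to find such sets automatically.

**Problem 5.5** (FIND-UPPER-BOUND).

**Input** A signed diagram $G$, vertices $x,y$, and a set $L$ of latent vertices.

**Output** A set $Z\subseteq V\setminus(L\cup\{x,y\})$ for which $\beta$ is at least the total effect in every model, or the answer that none exists.

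**Theorem 5.6** (Hardness of finding bounds). *It is NP-hard to decide whether FIND-UPPER-BOUND has a solution. This holds even if all signs are known and $y$ is the only proper descendant of $x$.*

We first translate the problem to undirected graphs. Let $\Gamma$ be a simple graph whose edges, called *ties*, have signs $s(e)\in\{+,-\}$. Its vertices are red or blue, and include a red vertex $x$ and a blue vertex $y$. Given a vertex set $Z$ avoiding $x$ and $y$, call the vertices outside $Z$ *terminals*. A *$Z$-path* is a simple path between a red and a blue terminal whose inner vertices lie in $Z$. Call $Z$ *good* if the tie signs multiply to $+$ on every $Z$-path.

**Lemma 5.7.** *From $\Gamma$ one can construct in linear time an instance of FIND-UPPER-BOUND, restricted as in Theorem 5.6, whose solutions are the good sets.*

*Proof.* Keep the vertices of $\Gamma$. For each tie $e$, add a latent vertex $h_e$ with edges to both ends of $e$. Choose their signs to have product $s(e)$ if $y\in e$, and $-s(e)$ otherwise. Add a positive edge $p\to x$ for each red $p\ne x$, a negative edge $p\to y$ for each blue $p\neq y$, and a positive edge $x\to y$. Then $T=\{x\to y\}$ and $y$ has no children, so all carriers have type (a).

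Every route from $x$ to $y$ in $H_1$ begins with $x,\hat x$ and ends with $\hat y,y$. A terminal $p\notin\{x,y\}$ has exactly two neighbors in $H_1$, namely $\hat p$ and one of $\hat x,\hat y$. It can thus occur only directly after $\hat x$, if red, or directly before $\hat y$, if blue. The nodes $\hat h_e$ are leaves and lie on no route. Hence routes correspond to the simple paths of $\Gamma$ from a red to a blue terminal that have neither $x$ nor $y$ as an inner vertex.

If an inner vertex $p$ of this path is not in $Z$, then its variable node is off the route while both its neighbors are on it, so the route is not live. Otherwise every variable node off the route can be matched to its own equation. The live routes therefore correspond to the $Z$-paths.

For a $Z$-path with $m$ ties, the route has $m-1$ colliders. Its edge signs multiply to $(-1)^{m-1}\prod s(e)$, whether or not the $Z$-path ends in $y$. So the route has the sign of the $Z$-path, and Theorem 4.7 applies. $\square$

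*Proof (of Theorem 5.6).* Given triples of distinct Boolean unknowns, it is NP-complete to decide whether some assignment makes exactly one member of each triple true [7, Problem LO4]. Introduce an unknown $o$, and replace each triple $\{u,v,t\}$ by the equations $u+v=w$ and $w+t=o$ with a new unknown $w$. This shows that it is NP-hard to decide whether a system of integer equations $u+v=w$, each in three distinct unknowns, has a $0/1$ solution with $o=1$.

From such a system we build $\Gamma$ as follows.

- For each unknown $v$, take a red vertex $r_v$ and a blue vertex $b_v$, with a positive tie $r_vy$ and negative ties $b_vy$ and $r_vb_v$.
- For each equation $u+v=w$, take a new red vertex $z$, with a positive tie $zb_v$ and negative ties $zb_u$ and $zr_w$.
- Add a positive tie $xr_o$.

*A solution yields a good set.* Let $Z$ consist of the $b_v$ with $v=1$, the $r_v$ with $v=0$, and the vertices $z$ of equations whose first summand $u$ is $0$. Let $S$ consist of $x$, the $r_v$ and $b_v$ with $v=1$, and the vertices $z$ of equations with $w=1$. Then $S$ contains all red terminals. Label terminals $+$ and members of $Z$ with $-$.

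We claim that every tie at a vertex of $S$ either joins two red terminals, or leads to $S$ or to a blue terminal and has as its sign the product of the labels of its ends. The tie $xr_o$ joins two red terminals. The three ties of an unknown $v$ avoid $S$ if $v=0$. If $v=1$, then $r_v,b_v,y$ have labels $+,-,+$, as required. For an equation there are three cases:

- If $(u,v,w)=(0,0,0)$, its ties avoid $S$.
- If $(u,v,w)=(1,0,1)$, then $z,b_u,b_v$ have labels $+,-,+$, and $zr_w$ joins two red terminals.
- If $(u,v,w)=(0,1,1)$, then $z,b_u,b_v,r_w$ have labels $-,+,-,+$.

This proves the claim. A $Z$-path starts in $S$ and uses no tie between red terminals, so it stays in $S$ until its last vertex. Its sign telescopes to the product of the labels of its ends, which is $+$.

*A good set yields a solution.* Let $Z$ be good. An *escape* from $p$ is a simple path from $p$ to a red terminal, possibly of length $0$, in which all vertices but the last lie in $Z$. We say that $p$ *escapes* if it has an escape. Blue terminals do not escape. We need two observations.

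(i) If $p$ escapes, then each neighbor of $p$ escapes or is a blue terminal. Indeed, a red terminal escapes trivially, and a neighbor in $Z$ either lies on the escape from $p$ or can be prepended to it.

(ii) Let $p$ be a neighbor of $b_v$ that escapes. Let $s$ be the sign of a shortest escape from $p$, and $s'$ the sign of the tie $pb_v$. Then $b_v$ escapes if and only if $ss'=-$.

To prove (ii), suppose first that $b_v$ does not escape. By (i) it is a blue terminal, so the tie and the escape form a $Z$-path, and $ss'=+$. Suppose next that $b_v$ escapes, so that $b_v\in Z$. If $b_v$ is not on the chosen escape from $p$, prepend it. If it is, then by minimality it is the second vertex, and we delete $p$. Either way $b_v$ has an escape of sign $ss'$. Adding the negative tie $b_vy$ gives a $Z$-path, so $ss'=-$.

Set $v=1$ if $r_v$ escapes, and $v=0$ otherwise. Every escape from $r_v$ is positive, because the positive tie $r_vy$ extends it to a $Z$-path. Hence $v=1$ implies that $b_v$ escapes, by (ii), and the converse holds by (i). Since $x$ escapes, (i) also gives $o=1$.

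Finally, consider an equation $u+v=w$ with vertex $z$. By (i), $z$ escapes exactly if $w=1$. If $w=0$, then (i) shows that neither $b_u$ nor $b_v$ escapes, so $u=v=0$. If $w=1$, apply (ii) with $p=z$. The ties $zb_u$ and $zb_v$ have opposite signs, so exactly one of $u,v$ equals $1$. All equations therefore hold, and Lemma 5.7 completes the reduction. $\square$

## 6 Conclusion

In linear models, the direction of confounding and selection bias is governed by the live routes of the equation graph, which can differ from the open paths of the diagram. They yield a complete criterion for an adjusted estimate to bound the causal effect. The criterion can be tested in randomized cubic time, while finding a covariate set that satisfies it is NP-hard.

Three questions remain open. The first is to give an efficient test for total effects under overadjustment, where our results determine the sign of the estimate but not the sign of its bias. The second is to remove the randomness from Theorem 5.2. The third concerns nonlinear models: our criterion remains necessary in every model class that contains the linear ones, and it would be useful to know in which of them it is sufficient.
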